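\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\slint}{\ensuremath{\mathrm{SL}_{\mathrm{int}}}}
\newcommand{\slplus}{\ensuremath{\mathrm{SL}^{+}_{\mathrm{int}}}}
\newcommand{\expspace}{\textsc{expspace}}
\newcommand{\nexptime}{\textsc{nexptime}}
\newcommand{\tower}{\textsc{tower}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\replaceall}{\mathsf{replaceAll}}
\newcommand{\reverse}{\mathsf{reverse}}
\newcommand{\substring}{\mathsf{substring}}
\newcommand{\indexof}{\mathsf{indexOf}}
\newcommand{\length}{\mathsf{length}}
\newcommand{\assert}{\mathsf{assert}}
\newcommand{\splitop}{\mathsf{split}}
\newcommand{\fac}{\sqsubseteq}
\newcommand{\nfac}{\not\sqsubseteq}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\ca}{\mathsf{a}}
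\newcommand{\ch}{\mathsf{h}}

\title{Path Feasibility of String-Manipulating Programs with Integer Data Type and Negated Containment is Tower-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ (ATVA 2020) showed that path feasibility is in \expspace\ for straight-line string programs with concatenation, replaceAll with a constant replacement, reverse, functional one-way transducers, length, substring, and indexOf with a constant pattern. We extend this language by nondeterministic finite-visit two-way transducers, and by assertions saying that one string variable does not occur inside another. We prove that path feasibility for the extended language is decidable and \tower-complete. The complexity is governed by the number $k$ of non-containment atoms. For $k=0$ the problem is \expspace-complete, so the two-way transducers cost nothing. For each fixed $k\ge1$ it is in $(20k+6)$-\nexptime\ and is $(k-1)$-\expspace-hard. Apart from non-containment, the lower bounds for $k\ge 1$ use only concatenation, replacement of single letters, regular constraints and linear length equations, over a fixed alphabet.
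\end{abstract}

\section{Introduction}

Symbolic execution turns the search for bugs into the \emph{path feasibility} problem: given a loop-free sequence of assignments and assertions, is there an input on which all assertions hold? In programs that process text, such a sequence mixes string operations with arithmetic on lengths and positions. This mixture is undecidable in general. By a recent preprint of Gambhir~\cite{Gam26}, word equations and length equalities are already enough. Decidable languages therefore restrict the form of the constraints, most often to \emph{straight-line} programs, in which each string is assigned once and no equality between two strings is asserted.

Lin and Barcel\'o~\cite{LB16} proved that straight-line programs with concatenation and one-way transducers have an \expspace-complete feasibility problem, also in the presence of length constraints. The function $\reverse$ was added in~\cite{CHL19}. Chen, Hague, He, Hu, Lin, R\"ummer and Wu~\cite{CHH20} then introduced the language \slint, which combines concatenation, $\replaceall$, $\reverse$ and functional one-way transducers with $\length$, $\substring$ and $\indexof$. They gave an implementable \expspace\ procedure for it. Stronger transducers have been studied without the integer data type. Unrestricted two-way transducers lead to non-elementary complexity~\cite{CHL19}, while copyless streaming transducers stay in \expspace~\cite{CFH22}.

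None of these languages has a test for the else-branch of \texttt{if (y.contains(x))} when both $x$ and $y$ are variables. We write this condition as $x\nfac y$, and call $x$ the \emph{needle} and $y$ the \emph{haystack}. It asks for a mismatch at \emph{every} alignment of $x$ with $y$, and this universal quantifier has proved hard to handle. Abdulla et al.~\cite{AAC21} and Y.-F.~Chen et al.~\cite{CHHHL25} solve it when the variables range over flat languages, in the latter case together with length constraints. Havlena et al.~\cite{HHHL25} remove the flatness assumption for a single atom between two concatenations of regularly constrained variables. Their theorem covers neither length constraints nor transducers. This leads to the following question: \emph{does \slint\ remain decidable when any number of assertions $x\nfac y$ are allowed, and at what cost?}

The method of~\cite{CHH20} does not appear to extend. It relies on constraints in which different strings interact only through finitely many counters. A disequality fits this pattern because one mismatch witnesses it, whereas non-containment needs unboundedly many. Our lower bound shows that no elementary procedure can work.

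\smallskip
\noindent\emph{Contribution.}
We study \slplus, the extension of \slint\ by assertions $x\nfac y$ between arbitrary string variables and by nondeterministic finite-visit two-way transducers. These transducers include all deterministic two-way transducers and all rational relations. We prove that path feasibility for \slplus\ is \tower-complete (Theorem~\ref{thm:main}). With $k$ non-containment atoms, the height of the tower of exponentials is $\Theta(k)$. With none, the \expspace\ bound of~\cite{CHH20} holds for the larger language. The lower bound uses no two-way transducers, so \slint\ with non-containment alone is already \tower-complete.

For the upper bound we compile the program into a graph whose paths describe its executions, and show that a very long solution can be shortened. Almost all of a minimal solution consists of repetitions of short loops. A few of these loops can be removed together without disturbing the arithmetic, and all but boundedly many multiples of this removal preserve non-containment. For the lower bound we observe that $c$ blocks of $a$'s that avoid $a^{n+1}$ and have total length $cn$ must all have length $n$. One assertion can thus enforce $c$ equations.

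Several ingredients come from earlier work. The compilation is a quantitative form of the classical crossing-sequence construction (see~\cite{ERS80,AD11}). The case $k=0$ is close in spirit to results on reversible transducers~\cite{DFJL17} and two-way Parikh automata~\cite{FGM19}, and the main novelty lies in the case $k\ge1$. There we use idempotent pumping for two-way transducers (see~\cite{BGMP17}), lexicographic minimality under permutation of factors as in~\cite{RR84}, the link between close approximate matches and approximate periods~\cite{CFPSS16}, and the Steinitz lemma as in integer programming~\cite{EW18}. The lower bound adapts the multiplication triples and amplifiers that Czerwi\'nski et al.~\cite{CLLLM21} devised for Petri nets.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:logic} defines the language and states the main theorem. Section~\ref{sec:dec} gives the decision procedure, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes. The longer proofs are given in full in the appendix.

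\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$ and $[m,n]=\{m,\dots,n\}$. Vectors are measured in the maximum norm. Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. The classes $i$-\expspace\ and $i$-\nexptime\ have resource bounds $\exp_i(n^{O(1)})$. The class \tower~\cite{Sch16} consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary function $e$. Completeness for \tower\ refers to elementary reductions, and for the other classes to polynomial-time reductions.

\smallskip
\noindent\emph{Strings.}
Positions start at $0$, and $u[x]$ is the letter of $u$ at position $x$. The number of occurrences of a letter $a$ in $u$ is $|u|_a$. We write $u\fac v$ if $u$ is a \emph{factor} of $v$, that is, $v=v'uv''$ for some $v',v''$. For $q\ge1$, a \emph{$q$-break} of $u$ is a pair of positions $(x,x+q)$ of $u$ carrying different letters. If there is none, $q$ is a \emph{period} of $u$. We use two standard facts~\cite{Lot83}. Commuting strings are powers of a common string. A string of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$ (the theorem of Fine and Wilf).

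\smallskip
\noindent\emph{Automata models.}
NFA stands for nondeterministic finite automaton. A \emph{two-way transducer} (2FT) is a tuple $\cT=(Q,\Gamma,\delta,q_0,q_f)$. On input $w\in\Gamma^*$ it works on the tape ${\vdash}w{\dashv}$, starting on $\vdash$ in state $q_0$. A transition reads the current symbol, changes the state, moves one position left or right, and has an output label. The label is either a string, which is emitted, or an NFA, in which case any string accepted by it may be emitted. A run accepts if it ends by leaving $\dashv$ to the right in state $q_f$. We write $\cT(L)$ for the set of outputs of accepting runs on inputs from $L$, and $|\cT|$ for the size of a description of $\cT$.

A 2FT is \emph{finite-visit} if no accepting run is twice at the same position in the same state. Such a run visits each position at most $|Q|$ times. Deterministic 2FTs are finite-visit. So are the 2FTs that only move right, which define the rational relations and include the transducers of~\cite{LB16,CHH20}.

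\smallskip
\noindent\emph{Integer vectors.}
The \emph{Steinitz lemma}~\cite{GS80} says that finitely many vectors of $\mathbb{R}^m$ with norm at most $R$ and sum zero can be ordered so that all partial sums have norm at most $mR$. \emph{Papadimitriou's bound}~\cite{Pap81} concerns systems of $m$ linear equations in $t$ unknowns, with integer coefficients and constants of absolute value at most $a$. If such a system has a solution in $\Nat^t$, it has one with entries at most $t(ma)^{2m+1}$.

\section{String-Manipulating Programs with Integer Data Type and Negated Containment}\label{sec:logic}

Let $\Sigma$ be a finite alphabet, given with the input. The programs of \slplus\ are generated by
\[
\begin{array}{rcl}
S &::=& x:=y\cdot z \mid x:=\replaceall_{e,u}(y)\mid x:=\reverse(y)\mid x:=\cT(y)\mid{}\\
&& x:=\substring(y,t_1,t_2)\mid \assert(\varphi)\mid S;S\\[2pt]
\varphi &::=& x\in\cA\mid x\notin\cA\mid t_1\ o\ t_2\mid x\nfac y\mid \varphi\vee\varphi\mid\varphi\wedge\varphi\\[2pt]
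t &::=& i\mid c\mid\length(x)\mid\indexof_v(x,i)\mid ct\mid t+t .
\end{array}
\]
Here $x,y,z$ are string variables, $i$ is an integer variable, $c\in\Int$ is written in binary, $u\in\Sigma^*$, $v\in\Sigma^+$, and $o\in\{=,\neq,<,\le,>,\ge\}$. Further, $e$ is a regular expression not matching $\varepsilon$, $\cA$ is an NFA, and $\cT$ is a 2FT that is promised to be finite-visit. Programs are straight-line: a string variable is assigned at most once, and then before any use. The unassigned string variables and the integer variables are the \emph{inputs}.

The \emph{rank} of a program is its number of atoms $x\nfac y$. The language \slint\ of~\cite{CHH20} consists of the programs of rank $0$ that have only functional one-way transducers and no atoms $x\notin\cA$. String disequality is expressible in \slint~\cite{CHH20}, so it does not contribute to the rank.

\smallskip
\noindent\emph{Semantics.}
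We follow~\cite{CHH20}, and abbreviate $\length(x)$ to $|x|$.
\begin{itemize}
\item $\replaceall_{e,u}(y)$ replaces the successive leftmost longest matches of $e$ in $y$ by $u$.
\item $x:=\cT(y)$ assigns to $x$ any output of $\cT$ on $y$, and blocks if there is none.
\item If $0\le t_1<|y|$ and $t_2>0$, then $\substring(y,t_1,t_2)$ is the factor of $y$ that starts at $t_1$ and has length $\min(t_2,|y|-t_1)$. Otherwise it is $\varepsilon$.
\item $\indexof_v(x,i)$ is the least position $\ge i$ at which $v$ occurs in $x$, or $-1$ if there is none.
\end{itemize}

\begin{example}
The following path accepts a password that contains the user name neither forwards nor backwards, ignoring case:
\[
\begin{array}{l}
x:=\cT_{\rm lower}(\mathit{name});\ y:=\cT_{\rm lower}(\mathit{pwd});\ z:=\reverse(y);\\
\assert(x\nfac y\wedge x\nfac z\wedge |\mathit{pwd}|\ge|\mathit{name}|+4).
\end{array}
\]
Its rank is $2$. A typical use of a two-way transducer is to exchange the two sides of every entry in a list of the form \texttt{key=value;key=value;...}
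\end{example}

\noindent\textbf{Path feasibility problem.} The input is an \slplus\ program. The question is whether some execution, on some values of the inputs, passes all its statements.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Path feasibility for \slplus\ is decidable and \tower-complete.
\item[(b)] For every fixed $k\ge1$, path feasibility for programs of rank at most $k$ is in $(20k+6)$-\nexptime\ and is $(k-1)$-\expspace-hard.
\item[(c)] For programs of rank $0$ it is \expspace-complete.
\end{enumerate}
The lower bounds in (a) and (b) hold over a fixed alphabet, for programs that use only concatenation, $\replaceall$ with one-letter patterns, regular constraints, linear equations over lengths and integer variables, and atoms $x\nfac y$ with $x\in a^+$.
\end{theorem}

\begin{remark}
Three restrictions of the language are needed for decidability. Positive containment expresses equality, and hence the Post correspondence problem. A 2FT that is not finite-visit can map $a^i$ to $(a^ib)^j$ for every $j$, so that lengths define multiplication and encode Hilbert's tenth problem. Finally, $\replaceall$ with a variable replacement is undecidable in the presence of lengths~\cite{CCH18}.
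\end{remark}

\section{Decision Procedures for Path Feasibility}\label{sec:dec}

Our procedure works forwards and keeps all variables together in one string. Section~\ref{sec:gen} introduces the graphs that generate such strings, and Section~\ref{sec:post} shows how to apply a statement to a graph. Section~\ref{sec:proc} assembles the procedure.

\subsection{Generators and Constrained Instances}\label{sec:gen}

\begin{definition}[Generators]
A \emph{generator} $\cG$ over an alphabet $\Gamma$ is a finite directed multigraph in which every vertex $v$ has a dimension $d(v)\in\Nat$. It has a \emph{source} of dimension $0$ and a \emph{target} of dimension $1$. Every edge from $v$ to $v'$ carries an \emph{update}: a $d(v')$-tuple of strings over $\Gamma\cup\{X_1,\dots,X_{d(v)}\}$ in which each \emph{register} $X_i$ occurs exactly once in total.
\end{definition}

An update gives the new register values in terms of the old ones. Updates compose by substitution, so every path has an update. A path from the source to the target is \emph{complete}. Its update is a string over $\Gamma$, its \emph{output}, and $\cL(\cG)$ is the set of these outputs. Registers are neither copied nor dropped, so the letters of the output correspond bijectively to the letters on the edges of the path.

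The \emph{width} of $\cG$ is the least positive number that bounds all dimensions and, for each edge, the number of components plus the number of symbols of its update. A generator is essentially a nondeterministic copyless streaming transducer~\cite{AD11} without input.

\begin{example}
Take an edge with update $(\varepsilon,\varepsilon)$ from the source to a vertex $v$, a loop $(X_1a,\,aX_2)$ at $v$ for each $a\in\Sigma$, and an edge $(X_1\#X_2\#)$ from $v$ to the target. The outputs are the strings $w\,\#\,\reverse(w)\,\#$.
\end{example}

\begin{definition}[Instances]
An \emph{instance} is a triple $(\cG,\Phi,\cN)$ such that, for some $l$,
\begin{itemize}
\item $\cG$ is a generator over $\Gamma=\Sigma\uplus\{\#\}$ all of whose outputs have the form $f_1\#\cdots f_l\#$, with \emph{fields} $f_i\in\Sigma^*$;
\item $\Phi$ is a finite set of inequalities $c_1|f_1|+\dots+c_l|f_l|\ge c_0$ with $c_i\in\Int$;
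\item $\cN\subseteq[l]\times[l]$.
\end{itemize}
A \emph{solution} is a complete path whose fields satisfy $\Phi$, and satisfy $f_i\nfac f_{i'}$ for all $(i,i')\in\cN$. The \emph{magnitude} of the instance is the maximum of the width, the numbers of vertices and edges, $|\Gamma|$, $l$, $|\Phi|$, $|\cN|$, and all $|c_i|$.
\end{definition}

The next proposition is the core of the paper. Its proof is in Appendix~\ref{app:small} and uses a pumping lemma from Appendix~\ref{app:pump}.

\begin{proposition}\label{prop:small}
There is a constant $n_0$ with the following property. If an instance of magnitude at most $n$, where $n\ge n_0$, has a solution and $|\cN|\le k$, then it has a solution of length at most $\exp_{20k+4}(n)$.
\end{proposition}

For $\cN=\emptyset$ we use a sharper bound of a standard kind.

\begin{proposition}\label{prop:parikh}
Consider a directed graph with $V$ vertices and edge weights in $\Int^m$, and a vector $\vec c\in\Int^m$, where $m\ge 1$ and all these vectors have norm at most $a\ge2$. If some path between two given vertices has weight at least $\vec c$ in every coordinate, then so does a path of length $(maV)^{O(m)}$ between them.
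\end{proposition}

\begin{proof}
Cut the path at the first occurrence of each vertex, and remove simple cycles from each segment for as long as possible. The remaining path has length at most $V^2$ and visits the same vertices. So the removed cycles can be reinserted with arbitrary multiplicities. They have at most $(2aV+1)^m$ different weights. With $m$ slack variables, the admissible multiplicities are the solutions of $m$ equations with entries bounded by $2aV^2$. Papadimitriou's bound gives the claim. \qed
\end{proof}

\subsection{Post-images of Generators under Transducers}\label{sec:post}

\begin{proposition}\label{prop:post}
Let $\cG$ be a generator of width $W$ and $\cT$ a finite-visit 2FT. There is a generator $\cG'$ of width $O(|\cT|^2W)$ with $\cL(\cG')=\cT(\cL(\cG))$. Each vertex or edge of $\cG'$ is named by a vertex or edge of $\cG$ and an annotation of length polynomial in $|\cT|+W$. Given the underlying vertex or edge of $\cG$ with its dimension, or its endpoints and update, one can check an annotation and compute the same data for $\cG'$ in polynomial time.
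\end{proposition}

The proof is in Appendix~\ref{app:post}. The new width does not depend on the number of vertices of $\cG$. This is why the construction can be iterated cheaply.

\subsection{The Decision Procedure}\label{sec:proc}

Let $S$ be a program of rank at most $k$. The procedure is nondeterministic and has four steps.

\smallskip
\noindent\textbf{Step I: Choosing atoms.}
For every assertion, guess a set of its atoms whose truth makes it true, and assert these atoms instead. Replace each $\neq$ by a guessed $<$ or $>$.

\smallskip
\noindent\textbf{Step II: Expressing all integers by lengths.}
Replace each integer variable by the difference of the lengths of two fresh input strings. We use an auxiliary assignment $(y_1,y_2,y_3):=\splitop(y)$, which picks any factorisation $y=y_1y_2y_3$. Replace $x:=\substring(y,t_1,t_2)$ by $(y_1,x,y_3):=\splitop(y)$ with fresh $y_1,y_3$, and require
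\[
\begin{cases}
|y_1|=t_1\ \wedge\ |x|=\min(t_2,|y|-t_1)&\text{if }0\le t_1<|y|\text{ and }t_2>0,\\
|x|=0&\text{otherwise.}
\end{cases}
\]
The variant $\splitop_v$ allows only those factorisations in which no occurrence of $v$ in $y$ starts inside $y_2$, and $y_3$ is empty or begins with $v$. For each term $\indexof_v(y,i)$, add $(y_1,y_2,y_3):=\splitop_v(y)$ with fresh variables, and require $|y_1|=\min(\max(i,0),|y|)$. Replace the term by $-1$ if $|y_3|=0$, and by $|y_1|+|y_2|$ otherwise.

All case distinctions, including those in $\min$ and $\max$, are guessed and asserted. The arithmetic part of the program is now a set $\Phi$ of linear inequalities over lengths.

\smallskip
\noindent\textbf{Step III: Compiling the statements forwards.}
Represent the values of the variables introduced so far by the string $f_1\#\cdots f_i\#$. Each input string, assignment and regular atom gives a 2FT on such strings, which first copies its whole input and then proceeds as follows.
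\begin{itemize}
\item For an input string, it appends an arbitrary element of $\Sigma^*\#$.
\item For an assignment, it finds the argument fields by counting separators. It performs the operation, with the neighbouring separators as end markers, and appends the new field or fields.
\item For a regular atom, it finds the field and checks it.
\end{itemize}
Each phase has its own states, so these 2FTs are finite-visit. Their size is at most exponential in $|S|$. This allows for complementing an NFA, for tracking partial matches in $\splitop_v$, and for the one-way transducer with $2^{O(|e|)}$ states that computes $\replaceall_{e,u}$~\cite{CCH18}.

Start with a generator for $\{\varepsilon\}$ and apply Proposition~\ref{prop:post} to these 2FTs in program order. Call the result $\cG$, and let $\cN$ list the chosen non-containment atoms. Then $S$ is feasible if and only if, for some guesses, $(\cG,\Phi,\cN)$ has a solution.

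\smallskip
\noindent\textbf{Step IV: Searching for a solution.}
If $\cN\ne\emptyset$, guess a complete path within the bound of Proposition~\ref{prop:small}, compute its output, and check $\Phi$ and $\cN$.

If $\cN=\emptyset$, apply one more 2FT, which replaces every letter of the $i$-th field by a new letter $\bar\imath$. The left-hand sides of $\Phi$ are then sums of edge weights. Guess a complete path within the bound of Proposition~\ref{prop:parikh}, one edge at a time, and check its weight.

\smallskip
\noindent\emph{Complexity analysis.}
Steps I and II take polynomial time. Step III has polynomially many stages, each of which multiplies the width by at most an exponential. So the widths and the lengths of all names are $2^{|S|^{O(1)}}$, and the magnitude of the instance is at most $\exp_2(|S|^{O(1)})$.

By Proposition~\ref{prop:small}, the procedure runs in nondeterministic time $\exp_{20k+6}(|S|^{O(1)})$. This is the upper bound of Theorem~\ref{thm:main}(b). Since we may take $k\le|S|$, it also gives the upper bound of (a).

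For rank $0$ the generator is not constructed. The bound of Proposition~\ref{prop:parikh} is doubly exponential, because $|\Phi|$ is polynomial. We store only the name of the current vertex, a step counter and the current weight, and check each guessed edge from its name. This needs exponential space, and Savitch's theorem gives the upper bound of (c).

\section{Lower Bounds}\label{sec:lower}

Programs of rank $0$ include the straight-line constraints with concatenation, rational relations and regular constraints. These are \expspace-hard~\cite{LB16}, which completes Theorem~\ref{thm:main}(c). We now prove the lower bounds of (a) and (b).

A \emph{triple} is a tuple $(c,n,m)\in\Nat^3$ with $c\ge1$ and $m=cn$. We show that one triple and one non-containment atom suffice to verify a computation of $c$ steps. Such a computation can produce a triple whose first component is $2^c$.

\subsection{Verifying Chains}

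Let $\Delta$ consist of the letters $(i,\alpha,\beta)$ with $i\in[3]$ and $(\alpha,\beta)\in\{(1,1),(1,2),(0,1),(1,0)\}$. Let $\Pi=\{\square_1,\square_2,\square_3\}$ and $\Sigma=\Delta\cup\Pi\cup\{a,b,\langle,\rangle\}$. For $U\in\Delta^*$, let $\mathrm{in}_i(U)$ and $\mathrm{out}_i(U)$ be the sums of $\alpha$ and of $\beta$, respectively, over the letters $(i,\alpha,\beta)$ in $U$. A \emph{chain of length $c$} is a sequence $U_0,\dots,U_c\in\Delta^*$ with
\[
\mathrm{out}_i(U_{t-1})=\mathrm{in}_i(U_t)\qquad\text{for all }t\in[c],\ i\in[3].
\]
It is \emph{$n$-bounded} if all these numbers are at most $n$. Define morphisms
\[
\begin{array}{llll}
h_i:&\quad(i,\alpha,\beta)\mapsto a^\beta,&\quad\square_i\mapsto a,&\quad\rangle\mapsto b,\\
h'_i:&\quad(i,\alpha,\beta)\mapsto a^\alpha,&\quad\square_i\mapsto a,&\quad\langle\ \mapsto b,
\end{array}
\]
which erase all other letters. On strings without $a$ and $b$, each is computed by a fixed sequence of $\replaceall$ statements with one-letter patterns. The number of $a$'s or $b$'s in the result is obtained by erasing the other letter and taking the length.

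The program $\mathsf{Chain}(c,n,m)$ has fresh inputs $x_1,x_2,x_3,y$, and does the following.
\begin{enumerate}
\item It asserts $x_1,x_3\in\Delta^*$ and $x_2\in\langle\Pi^*\rangle\,(\Delta^*\langle\Pi^*\rangle)^*$, and sets $x:=x_1x_2x_3$.
\item It sets $H_i:=h_i(x_1x_2)$ and $H'_i:=h'_i(x_2x_3)$ for $i\in[3]$. It asserts that each of these six strings has exactly $c$ letters $b$ and $m$ letters $a$.
\item It asserts $y\in a^+$, $|y|=n+1$, and $y\nfac H_1\,b\,H'_1\,b\,H_2\,b\,H'_2\,b\,H_3\,b\,H'_3$.
\end{enumerate}
In every successful execution we have $x=U_0\langle V_1\rangle U_1\cdots\langle V_c\rangle U_c$ with $U_t\in\Delta^*$, $V_t\in\Pi^*$, $x_1=U_0$ and $x_3=U_c$.

\begin{lemma}\label{lem:chain}
If $(c,n,m)$ is a triple, then the sequences $U_0,\dots,U_c$ arising from successful executions of $\mathsf{Chain}(c,n,m)$ are exactly the $n$-bounded chains of length $c$.
\end{lemma}

\begin{proof}
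With $v_{t,i}=|V_t|_{\square_i}$, we have
\[
H_i=\prod_{t=1}^c a^{\mathrm{out}_i(U_{t-1})+v_{t,i}}\,b,\qquad
H'_i=\prod_{t=1}^c b\,a^{v_{t,i}+\mathrm{in}_i(U_t)} .
\]
In each product the $c$ exponents are at most $n$ by item 3, and add up to $cn$ by item 2. So they all equal $n$, and $\mathrm{out}_i(U_{t-1})=n-v_{t,i}=\mathrm{in}_i(U_t)$. Conversely, for an $n$-bounded chain, the choice $v_{t,i}=n-\mathrm{in}_i(U_t)$ satisfies all assertions. \qed
\end{proof}

\subsection{The Reduction}

The program $\mathsf{Amplify}(c,n,m,c',n',m')$ consists of two copies of $\mathsf{Chain}(c,n,m)$. In both, a regular constraint on $x$ forbids all letters of $\Delta$ except $(1,1,2)$. The first copy asserts $|x_1|=1$ and $|x_3|=c'$. The second asserts $|x_1|=n'$ and $|x_3|=m'$. The two needles are equal, so we join the haystacks with a letter $b$ and use a single non-containment atom.

A chain over the letter $(1,1,2)$ is a sequence with $|U_t|=2|U_{t-1}|$. Hence, if $(c,n,m)$ is a triple, Lemma~\ref{lem:chain} has two consequences.
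\begin{itemize}
\item In every successful execution, $(c',n',m')$ is a triple and $c'=2^c$.
\item Every triple $(2^c,n',m')$ with $2^c\max(1,n')\le n$ arises in this way.
\end{itemize}

\begin{proposition}\label{prop:lower}
Given a machine $M$ with three counters and numbers $k,N\ge1$, one can construct, in time polynomial in $|M|+k+N$, a program of rank $k$ that is feasible if and only if $M$, started with zero counters, accepts within $\exp_k(N)$ steps. The program has the restricted form stated in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Assert $c_1=2^N$ and $m_1=2^Nn_1$, which are linear equations with binary coefficients. For $j\in[k-1]$, add $\mathsf{Amplify}(c_j,n_j,m_j,c_{j+1},n_{j+1},m_{j+1})$. Finally add $\mathsf{Chain}(c_k,n_k,m_k)$. The needles force $n_j\ge0$. By induction, every successful execution makes $(c_j,n_j,m_j)$ a triple with $c_j=\exp_j(N)$.

Give the accepting state of $M$ an idle loop. Encode a transition of $M$ by the language $L_1L_2L_3$, where
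\[
L_i=\begin{cases}
(i,1,1)^*(i,0,1)&\text{if it increments counter $i$,}\\
(i,1,1)^*(i,1,0)&\text{if it decrements counter $i$,}\\
\{\varepsilon\}&\text{if it requires counter $i$ to be zero,}\\
(i,1,1)^*&\text{otherwise.}
\end{cases}
\]
As $U$ ranges over this language, $(\mathrm{in}_i(U),\mathrm{out}_i(U))_{i\in[3]}$ ranges exactly over the possible counter values before and after the transition. In the final copy of $\mathsf{Chain}$, require that $U_0=\varepsilon$ and that $U_1,\dots,U_{c_k}$ encode a path in the control graph of $M$ from the initial to the accepting state. An NFA of size $O(|M|)$ checks this on $x$.

By Lemma~\ref{lem:chain}, a successful execution yields an accepting computation with $\exp_k(N)$ steps. Conversely, such a computation is a $c_k$-bounded chain. Take $n_k=c_k$, and $n_j=2^{c_j}n_{j+1}$ for $j=k-1,\dots,1$. With these values every part of the program can be executed successfully. \qed
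\end{proof}

A fixed deterministic Turing machine that halts within space $s$ is simulated by a machine with three counters in $2^{O(s)}$ steps~\cite{FMR68}. Two counters hold the halves of the tape, and the input is built into the control graph. For a language in $(k-1)$-\expspace\ it therefore suffices to take $N$ polynomial in the input length. For a language in \tower\ it suffices to take $N=1$ and $k$ elementary in the input length. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

Straight-line string programs with the integer data type remain decidable when finite-visit two-way transducers and negated containment are added. The transducers leave the complexity unchanged, while negated containment raises it from \expspace\ to \tower. For fixed rank $k\ge1$, our bounds determine the height of the tower up to a constant factor, and we have not tried to optimise the constant $20$. The exact complexity for each such $k$ is open. The procedure has not been implemented.

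\appendix

\section{Proof of Proposition~\ref{prop:post}}\label{app:post}

Add to $\cG$ a new target, reached from the old one by an edge with update $({\vdash}X_1{\dashv})$. The new vertex and edge are named by annotating the old target. For now, treat each NFA output label of $\cT$ as a single fresh letter.

\paragraph{Passages.}
A \emph{passage} over a string $z$ is a sequence of transitions of $\cT$ that enters $z$ from one side, stays on $z$, and leaves $z$ with its last move. Its \emph{kind} consists of the side and state of entry and the side and state of exit. The passages over $\varepsilon$ are empty, and go from one side to the other without changing the state.

\paragraph{Construction.}
A vertex of $\cG'$ is a vertex $v$ of $\cG$ together with lists $\lambda_1,\dots,\lambda_{d(v)}$, each of at most $2|Q|$ kinds. It has one register for every list entry. The source is that of $\cG$. The target is the new target of $\cG$ with the one-entry list $(\text{left},q_0,\text{right},q_f)$.

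Consider an edge of $\cG$ from $v$ to $v'$ with update $(\alpha_1,\dots,\alpha_{d(v')})$, and lists $\vec\lambda$ at $v$ and $\vec\lambda'$ at $v'$. A \emph{symbolic passage} over $\alpha_i$ is defined like a passage, with one additional kind of step. On arriving at a register $X_j$, it consumes an entry of $\lambda_j$ with the matching side and state of entry, and leaves $X_j$ as that entry prescribes.

An edge of $\cG'$ from $(v,\vec\lambda)$ to $(v',\vec\lambda')$ chooses, for each $i$ and each entry of $\lambda'_i$, a symbolic passage of that kind over $\alpha_i$. Together these must consume every entry of $\vec\lambda$ exactly once, and visit every letter of the update at most $|Q|$ times. The new value of a register is obtained by following its symbolic passage and concatenating the outputs of the transitions and the registers of the consumed entries. Each old register is thus used exactly once.

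\paragraph{Correctness.}
A path of $\cG'$ from the source projects to a path of $\cG$. By induction on its length, each register holds the output of a passage of the listed kind over the value of the corresponding register of $\cG$. Indeed, substituting passages for the consumed entries turns a symbolic passage into a passage. At the target, this passage is an accepting run. Hence $\cL(\cG')\subseteq\cT(\cL(\cG))$.

Conversely, take a complete path with output ${\vdash}w{\dashv}$ and an accepting run on $w$. After any proper prefix of the path, the value of each register occupies a definite interval of $w$, possibly an empty one between two adjacent tape positions. Every passage of the run over this interval is entered from one of the two neighbouring positions. So there are at most $2|Q|$ such passages, and we list their kinds in order of time. Cutting the passages over the value of $\alpha_i$ at the borders between the symbols of $\alpha_i$ gives symbolic passages that meet the conditions above. We obtain a complete path of $\cG'$ whose output is that of the run.

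\paragraph{NFA labels.}
Suppose an edge from $u$ to $u'$ contains $h\ge1$ occurrences $\cA_1,\dots,\cA_h$ of NFA labels. Replace it by new vertices of dimension $d(u)+h$, one for each tuple of states of these NFAs. Edges from $u$ to the tuples of initial states create $h$ empty registers. An inner edge performs one transition of one $\cA_i$ and appends its letter to the $i$-th new register. From each tuple of final states, an edge to $u'$ performs the original update with the new registers in place of the labels.

\paragraph{Size.}
Each component and each symbol of an update of $\cG$ gives rise to $O(|\cT|^2)$ components or symbols. Removing the NFA labels multiplies the width by a constant. An annotation consists of lists, symbolic passages, and states and transitions of NFAs. It has polynomial length, and all conditions on it can be checked in polynomial time. \qed

\section{A Pumping Lemma for Negated Containment}\label{app:pump}

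Fix $p\ge1$. The \emph{windows} of a string are its factors of length $3p$, listed from left to right. If $|P|\ge3p$, then $P\fac H$ holds exactly when the window sequence of $P$ is a factor of that of $H$. A window is \emph{smooth} if it has a period at most $p$, and \emph{rough} otherwise.

By the theorem of Fine and Wilf, a smooth window has the same least period as each of its factors of length $3p-1$. So a smooth window is determined by either neighbouring window, and consecutive smooth windows have the same least period.

The rough windows $\omega_1,\dots,\omega_t$ cut the window sequence into $t+1$ possibly empty \emph{stretches} of smooth windows. The \emph{size} $|R|$ of a stretch $R$ is its number of windows. If the sizes are $\sigma_0,\dots,\sigma_t$, then the \emph{code} of the string is
\[
(\sigma_0,\omega_1,\sigma_1,\dots,\omega_t,\sigma_t).
\]
The first and last stretches are the \emph{end stretches}.

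A \emph{$(p,J)$-family} is a sequence of strings
\[
W(j)=Y_0\,v_1^{e_1-jz_1}\,Y_1\cdots v_h^{e_h-jz_h}\,Y_h\qquad(j\in[0,J]),
\]
where $h\ge0$, $1\le|v_i|\le p$, $z_i\ge1$ and $e_i-Jz_i\ge3p$. The displayed powers are its \emph{sites}. The windows inside a site are smooth and consecutive. They belong to one stretch, and we say that the site \emph{lies in} that stretch.

Suppose $e-1\ge3p$. Passing from $Yv^eY'$ to $Yv^{e-1}Y'$ deletes from the window sequence the $|v|$ windows that start in the first copy of $v$, and changes nothing else. Hence the codes of the strings $W(j)$ have the same length and the same rough windows, and each nonempty stretch keeps its first window. The size of a stretch is an affine function of $j$, with slope $-\sum z_i|v_i|$ summed over the sites lying in it. We regard the entries of the code as functions of $j$. An entry is \emph{moving} if it is not constant, and \emph{fixed} otherwise. At most $h$ entries are moving.

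\begin{lemma}\label{lem:pump}
Let $r,D\ge1$ be integers. Let $P$ and $H$ be $(p,J)$-families with at most $r$ sites each, such that $P(0)\nfac H(0)$. Assume the following.
\begin{enumerate}
\item[(i)] If $P$ has a site, then $|P(J)|\ge6p$ and $|H(0)|\le D\,|P(J)|$.
\item[(ii)] If $\sigma$ is the size of an end stretch of $P$ and $\sigma'$ is the size of a stretch of $H$, then for all $o\in[0,p-1]$ and $j\in[0,J]$,
\[
\sigma(j)+o\le\sigma'(j)\quad\text{implies}\quad\sigma(0)+o\le\sigma'(0).
\]
\end{enumerate}
Then $P(j)\fac H(j)$ holds for at most $19Dr^2$ values of $j$.
\end{lemma}

\begin{proof}
Call $j$ \emph{bad} if $P(j)\fac H(j)$. If $|P(0)|<3p$, then $P$ has no site, and every factor of $H(j)$ of length below $3p$ is a factor of $H(0)$. So no $j$ is bad. Otherwise $|P(j)|\ge3p$ for all $j$.

Suppose $P$ has no rough window, and let $\sigma$ be the size of its only stretch. For a bad $j$, the windows of $P(j)$ occur inside a stretch of $H(j)$, of size $\sigma'(j)$, at some offset $o$. The windows of a stretch repeat with a period at most $p$, so we may take $o<p$. By (ii), $\sigma(0)+o\le\sigma'(0)$. The first windows of both stretches do not depend on $j$, and they determine the others. Hence $P(0)\fac H(0)$, so again no $j$ is bad.

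Now let $P$ have a rough window. Let $\ca[0],\dots,\ca[N-1]$ be its code without the first and last entries, so that $N$ is odd. Let $\ch$ be the code of $H$. Then $j$ is bad if and only if, for some \emph{shift} $s$,
\begin{equation}\label{eq:match}
\ca[x](j)=\ch[x+s](j)\qquad\text{for all }x\in[0,N-1],
\end{equation}
and the end stretches of $P(j)$ have sizes at most $\ch[s-1](j)$ and $\ch[s+N](j)$, respectively. We say that $s$ \emph{aligns} $\ca[x]$ with $\ch[x+s]$.

Choose such a shift for each bad $j$. By (ii), the two size conditions also hold at $0$. Since $0$ is not bad, one of the equations~\eqref{eq:match} fails at $0$. That equation compares two different affine functions, so it involves a moving entry and holds for only one value. Thus different bad values have different shifts. We write $j_s$ for the value belonging to $s$.

At most $r^2$ shifts align two moving entries. Let $\Omega$ be the set of the other chosen shifts. Two fixed entries aligned by a shift in $\Omega$ are equal. It remains to show $|\Omega|\le18Dr^2$.

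\smallskip
\noindent\emph{Case 1: some $\ca[y]$ is moving.}
Then (i) applies. For $s\in\Omega$, the entries $\ch[s-1],\dots,\ch[s+N]$ account for at least $|P(J)|-3p+1>|P(J)|/2$ windows of $H(j_s)$, and for at least as many windows of $H(0)$. So at most $2D$ of these index intervals are pairwise disjoint. Choosing them greedily from the left, we cover $\Omega$ by $2D$ intervals of $N+2$ integers, and hence by $6D$ intervals of $(N+1)/2$ integers.

Let $\Omega'\neq\emptyset$ be the part of $\Omega$ in one of the latter intervals. Put $s_0=\min\Omega'$ if $y\le(N-1)/2$, and $s_0=\max\Omega'$ otherwise. Then $x_s=y+s-s_0$ lies in $[0,N-1]$ for all $s\in\Omega'$. Let $\Omega''$ consist of those $s\in\Omega'$ for which $\ca[x_s]$ is fixed. This excludes at most $r$ shifts.

For $s\in\Omega''$, the shift $s$ aligns $\ch[y+s]$ with the moving entry $\ca[y]$, so $\ch[y+s]$ is fixed. The shift $s_0$ aligns it with $\ca[x_s]$. Therefore $\ca[x_s]=\ca[y](j_s)$, and these values are pairwise different. For distinct $s,s'\in\Omega''$ we have $x_s+s'=x_{s'}+s$. The entry of $\ch$ at this index is aligned with both $\ca[x_s]$ and $\ca[x_{s'}]$, so it is moving. Fixing $s$ and varying $s'$ gives $|\Omega''|\le r+1$. Thus $|\Omega|\le6D(2r+1)\le18Dr^2$.

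\smallskip
\noindent\emph{Case 2: all entries of $\ca$ are fixed.}
Every $s\in\Omega$ aligns some moving entry $\ch[y]$ with an entry $\ca[x_s]$, where now $x_s=y-s$. Fix $y$ and consider the shifts that do so. The values $\ca[x_s]=\ch[y](j_s)$ are pairwise different.

Take first the shifts with $x_s\le(N-1)/2$, and let $s_0$ be the one with least $x_s$. Suppose that for two of them, $s\ne s'$, both $\ch[x_s+s_0]$ and $\ch[x_{s'}+s_0]$ are fixed. The index $z=x_s+x_{s'}-x_{s_0}$ lies in $[0,N-1]$, and satisfies $z+s'=x_s+s_0$ and $z+s=x_{s'}+s_0$. Hence
\[
\ca[x_s]=\ch[x_s+s_0]=\ca[z]=\ch[x_{s'}+s_0]=\ca[x_{s'}],
\]
a contradiction. So there are at most $r+1$ such shifts. The same argument applies to the shifts with $x_s>(N-1)/2$, with $s_0$ chosen to have greatest $x_s$. Summing over $y$ gives $|\Omega|\le2r(r+1)\le18Dr^2$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

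Order the edges of $\cG$ linearly. Let $\pi$ be the lexicographically least among the shortest solutions, let $L\ge1$ be its length, and let $w$ be its output. For a pair in $\cN$, we write $P$ and $H$ for the needle and the haystack in $w$. Since $P\nfac H$, they are different fields and $P\ne\varepsilon$.

\subsection{Separating Small from Large}

Associate five positive integers with each needle $P$:
\begin{itemize}
\item $|P|$ and $\lceil L/|P|\rceil$;
\item $\mathrm{brk}(P)$, the least $q\ge1$ such that, for some $q'\in[q]$, the number of $q'$-breaks of $P$ is at most $q$;
\item $\mathrm{pre}(P)$, the least $q\ge1$ such that some prefix of $P$ of length at least $L/q$ has a period at most $q$;
\item $\mathrm{suf}(P)$, defined in the same way for suffixes.
\end{itemize}
There are at most $5k$ such numbers. So one of the intervals $(\exp_{4i}(n),\exp_{4i+4}(n)]$, $i\in[0,5k]$, contains none of them. Call it $(B,F]$. Then $B\ge n$, $F=\exp_4(B)\le\exp_{20k+4}(n)$, and
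\begin{equation}\label{eq:gap}
\text{each of the five numbers of each needle is at most $B$ or greater than $F$.}
\end{equation}
We assume $L>F$ and construct a shorter solution, which proves the proposition. From now on we use $B$ as the bound on the magnitude. In particular $|w|\le BL$.

\paragraph{Types.}
The \emph{profile} of a string consists of its set of factors of length at most $B+1$, and its prefix and suffix of length $B$ (the whole string, if it is shorter). The profiles of $u$ and $v$ determine that of $uv$.

Each component of the update of a path has the form $u_0X_{i_1}u_1\cdots X_{i_h}u_h$ with $u_j\in\Gamma^*$. These strings $u_j$, at most $2B$ in total, are the \emph{pieces} of the path. The \emph{type} $\tp(\rho)$ of a path $\rho$ consists of its endpoints, its update with all letters erased, and the profile of each piece. The types of two consecutive paths determine the type of their concatenation. The number of types is bounded by some $T=2^{B^{O(B)}}$.

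\paragraph{Constants.}
The following numbers depend only on $B$.
\[
\begin{array}{lll}
K=T^2\cdot B!,\qquad & p=BK, & m=5B^3,\\
g=(4mBp+3)^m,\qquad & E=6BKg, & r=2Bg,\\
D=2B^2, & J=19BDr^2+1,\qquad & \theta=Jg+3p,\\
C=T^2B^{T^2+1}, & Z=C(\theta+3)K, & b=2BEZ.
\end{array}
\]
The largest is $b\le\exp_3(B^{O(1)})$. We choose $n_0$ so that $\exp_4(B)\ge b^{10}$ for all $B\ge n_0$. Then $L>F\ge b^{10}$, and in particular
\begin{equation}\label{eq:room}
F\ge32B^4Eb^2\qquad\text{and}\qquad L/E\ge BJgp+6p .
\end{equation}
Windows and stretches refer to this value of $p$, and are taken within fields.

\subsection{Most Blocks Can Be Rearranged}

Cut $\pi$ into \emph{blocks} of $b$ edges and a remainder of fewer than $b$ edges. A block produces at most $\lambda=Bb$ letters. Two paths are \emph{equivalent} if they have the same length and type, and their corresponding pieces have equal lengths. A block is \emph{safe} if it produces no $\#$, and replacing it in $\pi$ by any equivalent path gives a solution.

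\begin{lemma}\label{lem:safe}
At most $12B^3bL/F$ blocks are unsafe.
\end{lemma}

\begin{proof}
At most $B$ blocks produce a $\#$. Replacing any other block by an equivalent path exchanges each of its pieces for a string with the same length and profile. So the fields keep their positions, and $\Phi$ still holds. If the result is not a solution, then some pair $(P,H)$ has become $(P',H')$ with $P'\fac H'$. We fix the pair and show that this is possible for at most $11B\lambda L/F$ blocks. As there are at most $B$ pairs and $L>F$, the lemma follows.

Suppose $|P|\le B$. At most $B$ blocks produce a letter of $P$. For all others $P'=P$, and $H'$ has the profile of $H$, so $P'\nfac H'$.

By~\eqref{eq:gap} we may now assume $|P|>F$. For each block in question, choose a replacement and a position $s$ at which $P'$ occurs in $H'$. Let $M_s=\{x\mid P[x]\ne H[x+s]\}$. This set is nonempty. For each $x\in M_s$, the replacement changes $P[x]$ or $H[x+s]$. Hence $|M_s|\le\lambda$, and each $s$ is chosen for at most two blocks.

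\smallskip
\noindent\emph{Case 1: $\mathrm{brk}(P)>F$.}
Let $s<s'$ be chosen positions and $q=s'-s$. Then $P[x]=H[x+s']=P[x+q]$ unless $x\in M_{s'}$ or $x+q\in M_s$. So $P$ has at most $2\lambda\le F$ many $q$-breaks, which forces $q>F$. The number of blocks is therefore at most $2(|H|/F+1)\le4BL/F$.

\smallskip
\noindent\emph{Case 2: $\mathrm{brk}(P)\le B$.}
Fix $q\le B$ such that $P$ has at most $B$ many $q$-breaks. A piece without a $q$-break is determined by its length and profile, so no replacement changes it. Let the \emph{zone} of $s$ be the part of $H$ at the positions in $[s-\lambda,\,s+|P|+\lambda-1]$. For $x\in M_s$, the changed letter $P[x]$ or $H[x+s]$ lies in a piece that has a $q$-break. Thus the block produces both letters of a $q$-break of $P$ or of the zone of $s$. Different blocks give different $q$-breaks, so it suffices to count these.

The factor of $H$ of length $|P|$ at $s$ differs from $P$ in at most $\lambda$ letters, so it has at most $B+2\lambda$ many $q$-breaks. The zone has at most $B+4\lambda\le5\lambda$. Group the chosen positions by $\lfloor s/|P|\rfloor$. There are at most $|H|/|P|\le BL/F$ groups. Within a group, the positions differ by less than $|P|$. Since $q\le\lambda$, every $q$-break in one of its zones lies in the zone of its least or of its greatest position. So the total is at most $B+10\lambda BL/F\le11B\lambda L/F$. \qed
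\end{proof}

\begin{lemma}\label{lem:flat}
Every safe block has the form $u_0c_1^{\nu_1}u_1\cdots c_h^{\nu_h}u_h$, where $h\le C$, each $u_i$ has fewer than $T^2$ edges, and each $c_i$ is a nonempty closed path with at most $T^2$ edges.
\end{lemma}

\begin{proof}
Label each cut of the block by the types of the parts of the block before and after it. There are at most $T^2$ labels.

Suppose the block is $xuvy$, and the cuts after $x$, $xu$ and $xuv$ have the same label. We claim that $uv\le vu$ lexicographically. The paths $u$ and $v$ are closed at the same vertex. From $\tp(x)=\tp(xu)=\tp(xuv)$ we get $\tp(xv)=\tp(xvu)=\tp(x)$. Symmetrically, $uy$, $vy$, $uvy$ and $vuy$ all have the type of $y$. So $xvuy$ has the type of $xuvy$, and every edge is preceded and followed by paths of the same types in both. These two types determine the piece in which each letter of the edge ends up. Hence $xvuy$ is equivalent to $xuvy$. The claim follows from safety and the minimality of $\pi$.

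Now read the block from the left. While at least $T^2$ edges remain, two of the next $T^2+1$ cuts have the same label $\tau$. Let $c$ be the path between them. Among the occurrences of $c$ between two cuts labelled $\tau$, take the last one that either equals this occurrence or lies entirely after it. If it is a later one, and $y$ is the path in between, the claim gives $cy\le yc$ and $yc\le cy$. So $c$ and $y$ commute. In either case, the segment from the first of the two occurrences to the last is a power of the primitive root of $c$, and this root is a closed path. We record this power and continue after it.

By the choice of the last occurrence, no pair $(\tau,c)$ is selected twice. There are at most $T^2B^{T^2+1}=C$ such pairs. \qed
\end{proof}

\subsection{Covering the Solution by Pumps}

Consider a power $c^\nu$ from Lemma~\ref{lem:flat}. Put $\gamma=c^{B!}$ and $e=\lfloor\nu/B!\rfloor-1$. If $e\ge\theta$, we call the prefix $\gamma^{e+1}$ of $c^\nu$ a \emph{pump} with \emph{exponent} $e$. It \emph{covers} the edges of its last $e$ copies of $\gamma$. The path $\gamma$ has at most $K$ edges and produces at most $p$ letters.

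Let $\phi(i)$ be the index of the component that contains $X_i$ in the update of $\gamma$. The map $\phi$ is the $B!$-th power of a map on at most $B$ points, so it is idempotent. If $\phi(i)\neq i$, then $i$ is not in the image of $\phi$, and component $i$ is a constant string. If $\phi(i)=i$, then component $i$ is $A_iX_iA_i'$, where $A_i$ and $A_i'$ contain only registers $X_j$ with $\phi(j)\ne j$. Substitute the constants for these registers in $A_i$ and $A'_i$, and call the results $v_i$ and $v_i'$. By induction on $e$, the update of $\gamma^{e+1}$ has the same constant components, and its other components are
\[
v_i^{\,e}\;A_iX_iA_i'\;(v_i')^{e}.
\]
The nonempty powers among $v_i^e$ and $(v_i')^e$ are the \emph{sites} of the pump. There are at most $2B$ of them. The lengths of all $v_i$ and $v'_i$ add up to the number of letters produced by $\gamma$. So the sites contain exactly as many letters as the covered edges produce.

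The sites of all pumps are disjoint factors of $w$. The exponents can be changed independently, and this changes only the exponents of the corresponding sites in the output. Since all outputs have the same number of separators, every site lies within a field.

For each needle $P$ we \emph{mark} some letters.
\begin{itemize}
\item If $\lceil L/|P|\rceil>F$, mark all of $P$.
\item If $\mathrm{pre}(P)>F$, mark the letters of all windows in the first stretch of $P$.
\item If $\mathrm{suf}(P)>F$, do the same for the last stretch.
\end{itemize}
Each rule marks fewer than $L/F$ letters. For the last two, this is because the marked letters form a prefix or suffix with a period at most $p\le F$. We discard every pump with a marked letter in one of its sites. At most $3BL/F$ pumps are discarded. From now on, pumps, sites and covered edges refer to the remaining ones.

Before discarding, a safe block has at most $(C+1)T^2+C(\theta+1)K\le Z$ uncovered edges. By Lemma~\ref{lem:safe} and~\eqref{eq:room}, the number of uncovered edges of $\pi$ is now at most
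\[
\frac{L}{b}\,Z+b\Bigl(1+\frac{12B^3bL}{F}+\frac{3BL}{F}\Bigr)
\le\frac{L}{2BE}+\frac{16B^3b^2L}{F}\le\frac{L}{BE}.
\]
Write $e_\kappa$ for the exponent of the pump $\kappa$. It follows that
\begin{equation}\label{eq:cover}
\sum_\kappa e_\kappa\ge\frac{L}{2K},\qquad\text{and at most $L/E$ letters of $w$ lie outside the sites.}
\end{equation}

We also need the following estimate for every stretch $R$ of a field:
\begin{equation}\label{eq:stretch}
\bigl|\,|R|-(\text{total length of the sites lying in }R)\,\bigr|\le L/E+3p .
\end{equation}
For one direction, the sites lying in $R$ are disjoint, and are contained in the union of its windows, which has fewer than $|R|+3p$ letters. For the other, consider the first letter of a window of $R$. It may be outside all sites, or in a site lying in $R$. Otherwise it belongs to a site lying in another stretch, and is among the last $3p-1$ letters of that site. The last window inside that site is not in $R$, so our window is among the first $3p-1$ windows of $R$. Together with~\eqref{eq:cover}, this proves~\eqref{eq:stretch}.

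\subsection{Shortening the Solution}

We \emph{track} two kinds of quantities, which the shortening will leave unchanged.
\begin{enumerate}
\item[(T1)] The left-hand side of each inequality of $\Phi$ in which, on $w$, the two sides differ by at most $L/E$.
\item[(T2)] The difference $|R'|-|R|$, whenever $R$ is an end stretch of a needle in which some site lies, $R'$ is a stretch of the corresponding haystack, and $\bigl||R'|-|R|\bigr|\le L/E$.
\end{enumerate}
In (T2), suppose $R$ is the first stretch of $P$. The site in $R$ was not discarded, so $\mathrm{pre}(P)\le B$ by~\eqref{eq:gap}. Thus a prefix of $P$ of length at least $L/B$ has a period at most $B\le p$, and $|R|\ge L/B-3p$. The last stretch is symmetric. In both cases $|R'|\ge L/(2B)$, which leaves at most $2B^2$ choices for $R'$. So at most $B+2B\cdot2B^2\le m$ quantities are tracked.

For a pump $\kappa$, let $\vec u_\kappa\in\Int^m$ list the amounts by which the tracked quantities decrease when $e_\kappa$ is lowered by one. Unused coordinates are zero. The norm of $\vec u_\kappa$ is at most $Bp$. By Appendix~\ref{app:pump}, these effects add up as long as all exponents stay at least $3p$.

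Consider $\sum_\kappa e_\kappa\vec u_\kappa$. A coordinate of kind (T1) is the left-hand side on $w$ minus the contribution of the letters outside the sites. By~\eqref{eq:cover}, its absolute value is at most $B+L/E+BL/E$. By~\eqref{eq:stretch}, a coordinate of kind (T2) has absolute value at most $L/E+2(L/E+3p)$. By~\eqref{eq:room}, the sum therefore has norm at most $3BL/E$.

Form the multiset with $e_\kappa$ copies of $\vec u_\kappa$ for each pump $\kappa$. It has at least $L/(2K)\ge g$ elements, and its mean has norm at most $6BK/E=1/g$. Subtract the mean from every element. The results have norm at most $2Bp$ and sum zero, and we order them by the Steinitz lemma. In this order, the sums of the first $0,1,\dots,g$ original elements are integer vectors of norm at most $2mBp+1$. There are only $(4mBp+3)^m=g$ such vectors, so two of the sums coincide. We obtain numbers $z_\kappa\in\Nat$ with
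\[
1\le\sum_\kappa z_\kappa\le g\qquad\text{and}\qquad\sum_\kappa z_\kappa\vec u_\kappa=0 .
\]

For $j\in[0,J]$, let $\pi(j)$ be the complete path obtained from $\pi$ by lowering each exponent $e_\kappa$ to $e_\kappa-jz_\kappa$. All exponents stay at least $\theta-Jg=3p$. So every field gives a $(p,J)$-family with at most $2Bg=r$ sites, where we regard the sites of pumps with $z_\kappa=0$ as constant text. The output loses at most $Jgp$ letters, and the tracked quantities do not change.

Every $\pi(j)$ satisfies $\Phi$. A tracked inequality is unaffected. In any other one, the left-hand side exceeds the right-hand side by more than $L/E\ge BJgp$, and it changes by at most $BJgp$.

It remains to check the hypotheses of Lemma~\ref{lem:pump} for each pair $(P,H)$.
\begin{enumerate}
\item[(i)] If $P$ has a site, then the first marking rule did not apply, so $|P|\ge L/B$ by~\eqref{eq:gap}. Hence $|P(J)|\ge L/(2B)\ge6p$, and $|H(0)|\le BL\le D\,|P(J)|$.
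\item[(ii)] If no site lies in the end stretch, then $\sigma$ is constant and $\sigma'$ is nonincreasing, so the implication holds. It also holds if $\sigma'-\sigma$ is tracked, since this difference is then constant. In the remaining case $|\sigma'(0)-\sigma(0)|>L/E\ge Jgp+p$. If $\sigma'(0)-\sigma(0)$ is positive, the conclusion is true. If it is negative, then $\sigma'(j)-\sigma(j)$ is negative for all $j$, and the premise is false.
\end{enumerate}
By Lemma~\ref{lem:pump}, at most $B\cdot19Dr^2<J$ values of $j$ violate some pair of $\cN$. So $\pi(j)$ is a solution for some $j\in[J]$. It is shorter than $\pi$, a contradiction. Therefore $L\le F\le\exp_{20k+4}(n)$. \qed

\end{document}
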